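# A Fourth-Root Law for Linear Markov Decision Processes with Announced Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Markov decision processes (MDPs) are a standard model in which regret does not depend on the number of states. Zhong and Zhang (2023) study them with unstructured rewards, which an adversary picks at the start of each episode after seeing all earlier trajectories. We ask what happens when this reward is announced before the learner acts, so that the benchmark becomes the optimal policy of each episode. With $S$ states and $K$ episodes, we show that the minimax regret is
$$\sqrt K\cdot\min\{S,\;K\log S,\;K^2\}^{1/4},$$
up to factors polynomial in the feature dimension, the horizon and $\log K$. Existing methods give $\sqrt{SK}$, which is vacuous for $S\ge K$. More generally, we turn any next-state forecaster with cumulative KL error $\mathcal I$ into a learner with regret $\sqrt K\,\mathcal I^{1/4}$, improving the usual model-based rate $\sqrt{K\mathcal I}$. The exponent $1/4$ is optimal, and no analysis based on upper confidence bounds for the optimal value can attain it.

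## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation. Its basic theoretical model is the linear MDP (Yang and Wang, 2019; Jin et al., 2020), whose transitions are linear in $d$ known features. For a fixed reward, the regret over $K$ episodes of length $H$ is $\mathrm{poly}(d,H)\sqrt K$ up to logarithms, however large the number of states $S$ may be.

In their analysis of optimistic proximal policy optimization (PPO), Zhong and Zhang (2023) give the adversary two freedoms at once. The reward need not be linear in the features, and it may depend on the earlier trajectories. The reward is fixed when an episode begins but is withheld until the learner has acted, and the learner competes with a single policy. This suggests a question.

> *If the reward is shown to the learner as soon as it is fixed, can the learner act nearly optimally for each reward?*

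This is the situation of an agent that serves a stream of requests in one environment. Only the transitions are unknown, so the problem may look like ordinary RL. Indeed, if all rewards are fixed in advance, LSVI-UCB (Jin et al., 2020) solves it after a union bound over episodes. For adaptive rewards, the same argument must cover every value function on the state space and gives $\sqrt{SK}$. We show that the truth is neither $\sqrt K$ nor $\sqrt{SK}$.

| | Arbitrary rewards | Adaptive adversary | Regret |
|---|---|---|---|
| Jin et al. (2020), with a union bound | ✓ | ✗ | $\sqrt K$ |
| Amani et al. (2023), $d'$ reward features | ✗ | ✓ | $\sqrt{d'K}$ |
| Foster et al. (2021), reward as context | ✓ | ✓ | $\sqrt{SK}$ |
| This work, upper and lower bound | ✓ | ✓ | $\sqrt K\min\{S,K\log S,K^2\}^{1/4}$ |

*Table 1: Regret in linear MDPs with announced rewards, omitting factors polynomial in $d$, $H$ and $\log K$.*

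The contributions are as follows.

- We give an algorithm, `TIDE` (tilted forecasts with designed exploration), that uses any next-state forecaster as a black box. If the cumulative KL error of the forecaster is $\mathcal I$, the regret is $\tilde{\mathcal O}(d^{7/4}H^{7/2}\sqrt K(\mathcal I+d)^{1/4})$. For a finite model class $\mathcal M_0$, this replaces the usual $\sqrt{\log|\mathcal M_0|}$ by $(\log|\mathcal M_0|)^{1/4}$.
- We prove a matching lower bound that already holds for $d=H=2$. The minimax regret is thus $S^{1/4}\sqrt K$ for $S\le K$. It then grows as $K^{3/4}(\log S)^{1/4}$ until it becomes linear at $S=e^{\Theta(K)}$.
- We prove that valid upper confidence bounds on the optimal values must overshoot by $\Omega(\min\{\sqrt{SK},K\})$ in total. For $S=K$, a learner can have regret of order $K^{3/4}$ although it cannot certify sublinear regret episode by episode.

### 1.1 Challenges and Novelties

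**Challenge 1: The Reward Depends on the Data.** The covering argument of Zhong and Zhang (2023) treats the reward as a fixed offset in the class of Q-functions. An adversary who has seen the data can instead align the reward with the estimation error. Guarding against all rewards at once amounts to learning the transitions in total variation, at a cumulative squared error of order $\mathcal I$.

**Novelty 1: Tilted Forecasts.** Each episode requires accuracy only for a few bounded test functions. We tilt each forecast exponentially against its observed error on these tests, and then project all tilted forecasts onto the set of linear models. A tilt of strength $\eta$ gives cumulative squared test error about $\mathcal I/\eta+\eta d$. The best choice of $\eta$ gives $\sqrt{d\mathcal I}$ in place of $\mathcal I$.

**Challenge 2: Exploring with a Weak Model.** The fitted model may be far from the truth in total variation, and it comes without confidence intervals. Designs based on feature covariances would need small visitation probabilities to be correct up to a constant factor. Our tests give only additive accuracy.

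**Novelty 2: A First-Moment Design.** Inside the model we find $\tilde{\mathcal O}(dH)$ policies, together with bounded statistics of their trajectories. If the true optimal value is much larger than the predicted one, some policy in the list must expose an additive error in some test. We play these policies with probabilities inversely proportional to their predicted gaps.

**Challenge 3: The Learner Observes a Great Deal.** A lower bound must hold although the learner sees entire next states and entire reward functions. In particular, the learner can evaluate new rewards on old samples and compare new rewards with old ones.

**Novelty 3: Rewards Built from Posterior Residuals.** The adversary correlates each reward weakly, and with a hidden sign, with the difference between the true parameter and its posterior mean. Such a reward is exactly independent of the past and of the sign. It also leaks so little that the adversary can repeat the step many times.

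### 1.2 Related Works

**Adversarial Linear MDPs.** Zhong and Zhang (2023) give a $K^{3/4}$ bound against the best fixed policy. For linear rewards, Sherman et al. (2024) and Cassel and Rosenberg (2024) obtain $\sqrt K$ under full information, and Liu et al. (2026) and Kulkarni et al. (2026) obtain it under bandit feedback. Liu et al. (2024) allow unstructured oblivious losses in low-rank MDPs. These works hide the reward and use a fixed benchmark, so our lower bound does not apply to them.

**RL with Announced Tasks.** Wu et al. (2021) study adversarial preferences over $m$ objectives in tabular MDPs and pay a factor $\sqrt{\min\{m,S\}}$. We do not improve their bound, since a tabular MDP has $d=S|\mathcal A|$. The closest setting to ours is that of Amani et al. (2023), who allow adaptively chosen tasks in a linear MDP with rewards linear in $d'$ features. Arbitrary rewards correspond to $d'=S|\mathcal A|$.

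**From Estimation to Decisions.** Inverse gap weighting is due to Abe and Long (1999), and Foster and Rakhlin (2020) developed it into a reduction to online regression. These works give $K^{3/4}$ rates for high-dimensional contextual bandits, which anticipate our large-$S$ upper bound when $H=2$. Lower bounds for such bandits do not transfer, because our learner observes the next state. Foster et al. (2021) combine inverse gap weighting with optimal design in MDPs, and obtain regret $\sqrt{K\mathcal I}$ from a density estimator. Our design follows their idea but needs only squared errors on finitely many tests. Exploration through first moments of features also appears in Mhammedi et al. (2023).

**Targeted Estimation.** Ayoub et al. (2020) fit transition models to predicted values. Tilting a density estimate toward chosen statistics is familiar from targeted maximum likelihood (van der Laan and Rubin, 2006) and private multiplicative weights (Hardt and Rothblum, 2010). Our problem also resembles adaptive data analysis (Dwork et al., 2015), with the difference that our adversary sees the raw samples.

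## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. An unmarked norm is Euclidean for vectors and Frobenius for matrices. A matrix $\nu\in\mathbb R^{d\times S}$ has rows $\nu^{(i)}$ and columns $\nu(y)$, and we write $\nu f=\sum_y\nu(y)f(y)$. Throughout, $\iota=\log_2(4dHK)\ge2$.

**Linear MDPs.** The state space $\mathcal S$ has size $S$, and the action space $\mathcal A$ is finite. We normalize as in Cassel and Rosenberg (2024).

**Definition 2.1 (Linear MDP).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known map with $\|\phi\|\le1$, and let
$$\mathcal M=\Big\{\nu\in\mathbb R^{d\times S}:\ \phi(x,a)^\top\nu\text{ is a distribution for all }(x,a),\ \ \sum_{i=1}^d\|\nu^{(i)}\|_1^2\le d\Big\}.$$
An MDP is linear if $\mathcal P_h(y\mid x,a)=\phi(x,a)^\top\mu_h(y)$ for unknown $\mu_1,\dots,\mu_H\in\mathcal M$.

The set $\mathcal M$ is convex and compact, and $\|\nu f\|\le\sqrt d\,\|f\|_\infty$ for $\nu\in\mathcal M$. We write $(\mathbb P_hf)(x,a)=\phi(x,a)^\top\mu_hf$, applied coordinatewise if $f$ is vector-valued.

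**Interaction Process and Learning Objective.** In episode $k$, the adversary announces functions $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ for $h\in[H]$. The adversary may be randomized and may depend on the MDP and on all earlier trajectories. The learner then draws a policy $\pi^k$, runs it from the initial state $x_1$, and observes the trajectory $(x_h^k,a_h^k,x_{h+1}^k)_{h\in[H]}$. We abbreviate $\phi_h^k=\phi(x_h^k,a_h^k)$.

Let $V_h^{\pi,k}$ be the value function of $\pi$ under $r^k$, and let $V_h^{*,k}=\max_\pi V_h^{\pi,k}$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^{*,k}(x_1)-V_1^{\pi^k,k}(x_1)\big).$$
The minimax regret is the infimum over learners of the supremum of $\mathbb E[\mathrm{Regret}(K)]$ over linear MDPs and adversaries.

**Forecasters.** A forecaster outputs a distribution $q_h^k$ on $\mathcal S$ after seeing $\phi_h^k$ and before seeing $x_{h+1}^k$. It has *redundancy* $\mathcal I$ if, for every $h$ and every way of selecting the policies,
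$$\mathbb E\sum_{k=1}^K\mathrm{KL}\big(\mathcal P_h(\cdot\mid x_h^k,a_h^k)\,\big\|\,q_h^k\big)\le\mathcal I.$$
Three standard choices are verified in Lemma C.1.

1. The uniform distribution has $\mathcal I=K\log S$.
2. The Bayes mixture over $\mathcal M$ has $\mathcal I=dS\log(K+1)+1$.
3. The Bayes mixture over a known finite class $\mathcal M_0\subset\mathcal M$ containing $\mu_h$ has $\mathcal I=\log|\mathcal M_0|$.

## 3 Algorithm

Algorithm 1 presents `TIDE`. It uses the constants
$$N=2dH\iota,\qquad L=1+\lceil\log_2\sqrt{HK}\,\rceil\le\iota,\qquad \mathcal G=\{2^l/\sqrt K:\ l=0,\dots,L-1\}.$$
Hats denote quantities computed in the current model $\hat\mu^k$ with the reward $r^k$. We drop the index $k$ when the episode is fixed.

---

**Algorithm 1: `TIDE`**

**Require:** a forecaster, a tilt strength $\eta\ge1$, and an exploration level $\epsilon>0$.

For $k=1,\dots,K$:

1. Fit $\hat\mu_h^k$ by (3.1) for each $h$, and receive $r^k$.
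2. Let $\pi_0$ be a deterministic optimal policy of the model. Set $F_{0,h}=0$, $\Sigma_h=I_d/K$ and $j=0$.
3. Compute $U^\beta$ by (3.2) for all $\beta\in\mathcal G$. If every $\beta$ satisfies (3.3), go to step 5.
4. Increase $j$ by one, and let $\pi_j$ be greedy in (3.2) for a violating $\beta$. Define $w_j,F_{j,h},M_{j,h}$ by (3.4). Set $\Sigma_h\leftarrow\Sigma_h+w_jM_{j,h}M_{j,h}^\top$ for all $h$, and return to step 3.
5. Draw each constructed index $j\ge1$ with probability $w_j/N$, and draw $j=0$ with the remaining probability. Run $\pi^k=\pi_j$.
6. For each $h$, store the forecast $q_h^k$ and the tilt $u_h^k$ given by (3.6).

---

**Model Fitting.** The model is
$$\hat\mu_h^k\in\arg\min_{\nu\in\mathcal M}\ \sum_{\tau<k}\Big[\mathrm{KL}\big((\phi_h^\tau)^\top\nu\,\big\|\,q_h^\tau\big)+\eta\,(\phi_h^\tau)^\top\nu\,u_h^\tau\Big].\tag{3.1}$$
This convex program is the information projection of the tilted forecasts $q_h^\tau\exp(-\eta u_h^\tau)$ onto $\mathcal M$. The exponential update that PPO applies to action distributions is applied here to next-state distributions.

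**Exploration Design.** For a bonus scale $\beta$, let $U_{H+1}^\beta=0$ and
$$U_h^\beta(x)=\min\Big\{H,\ \max_a\big[r_h(x,a)+\beta\|\phi(x,a)\|_{\Sigma_h^{-1}}+\hat{\mathbb P}_hU_{h+1}^\beta(x,a)\big]\Big\}.\tag{3.2}$$
The learner does not know which scale makes $U^\beta$ optimistic. It therefore enlarges the design until every $\beta\in\mathcal G$ satisfies
$$U_1^\beta(x_1)\le\hat V_1^*(x_1)+\epsilon+\frac{dH\beta^2}{4\epsilon}.\tag{3.3}$$
A new policy enters the design through the following quantities, computed before $\Sigma_h$ is updated:
$$w_j=\frac{\epsilon}{\epsilon+\hat V_1^*(x_1)-\hat V_1^{\pi_j}(x_1)},\qquad F_{j,h}=\frac{\phi\phi^\top\Sigma_h^{-1/2}}{\|\phi\|_{\Sigma_h^{-1}}},\qquad M_{j,h}=\hat{\mathbb E}_{\pi_j}[F_{j,h}(x_h,a_h)].\tag{3.4}$$
Here $\phi=\phi(x,a)$ is nonzero because $\phi^\top\mu_h$ is a distribution. The matrix $F_{j,h}(x,a)$ is $\phi$ times a unit row vector, so $\|F_{j,h}\|\le1$.

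**Tests and Tilts.** For the drawn index $j$ and $h\le t\le H$, let $W_{h,t}(x)=\hat{\mathbb E}_{\pi_j}[F_{j,t}(x_t,a_t)\mid x_h=x]$. Using the final functions $U^\beta$, stack the tests into one vector:
$$T_h(y)=\frac1{\sqrt3}\bigg(\frac{\hat V_{h+1}^{\pi_j}(y)}H,\ \Big(\frac{U_{h+1}^\beta(y)}{H\sqrt L}\Big)_{\beta\in\mathcal G},\ \Big(\frac{W_{h+1,t}(y)}{\sqrt H}\Big)_{h<t\le H}\bigg).\tag{3.5}$$
Then $\|T_h(y)\|\le1$, and $T_h$ is determined before the trajectory is drawn. The tilt is
$$u_h^k(y)=\big\langle T_h^k(y),\ \hat{\mathbb P}_h^kT_h^k(x_h^k,a_h^k)-T_h^k(x_{h+1}^k)\big\rangle,\qquad\text{so that }\|u_h^k\|_\infty\le2.\tag{3.6}$$

**Theorem 3.1 (Regret).** Suppose the forecaster has redundancy $\mathcal I$. Let $\eta=\sqrt{1+\mathcal I/(d\iota)}$, $R=13\eta d\iota$ and $\epsilon=4\iota\sqrt{d^3H^7R/K}$. Against every adversary, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le94\,d^{7/4}H^{7/2}\iota^{5/4}\sqrt K\,(\mathcal I+d\iota)^{1/4}.$$

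*Proof.* See §4. ∎

**Theorem 3.2 (Lower Bound).** Let $d,H,|\mathcal A|\ge2$. Let $n,J$ be integers with $2^{18}\le n\le K$, $1\le J\le n/4$ and $n2^J\le S$. There is a family of $2^{nJ}$ linear MDPs with a common feature map such that every learner has
$$\mathbb E[\mathrm{Regret}(K)]\ge10^{-3}\sqrt K\,(nJ)^{1/4}$$
on some member, against an adversary that changes the reward at most $2\sqrt{nJ}$ times.

*Proof.* See §B.2. ∎

**Corollary 3.3 (Minimax Regret).** Let $d,H,|\mathcal A|\ge2$ and $S,K\ge2^{19}$, and put $I=\min\{S,\,K\log(2+S/K),\,K^2\}$. For absolute constants $c,C>0$, the minimax regret lies between $c\sqrt K\,I^{1/4}$ and $Cd^2H^{7/2}\iota^{3/2}\sqrt K\,I^{1/4}$.

*Proof.* For the upper bound, use the best of forecaster 1, forecaster 2 and the trivial bound $HK$. Note that $\log S\le\log K+\log(2+S/K)$.

For the lower bound, take $n=\min\{K,\lfloor S/2\rfloor\}$ and $J=\min\{\lfloor n/4\rfloor,\lfloor\log_2(S/n)\rfloor\}$. If $S<2K$, then $nJ\ge S/3$. Otherwise $n=K$, and $J$ is at least a constant times $\min\{K,\log(2+S/K)\}$. ∎

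**Theorem 3.4 (Limits of Optimism).** Let $d,H,|\mathcal A|\ge2$ and $S,K\ge2^{19}$. Suppose a learner outputs a number $\bar V^k$ after seeing $r^k$ and before acting. Suppose also that $\Pr(\bar V^k\ge V_1^{*,k}(x_1))\ge0.9$ for every $k$, every linear MDP and every adversary. Then, for some linear MDP and adversary,
$$\mathbb E\sum_{k=1}^K\max\big\{\bar V^k-V_1^{*,k}(x_1),\,0\big\}\ge10^{-3}\sqrt{K\min\{S,K\}}.$$

*Proof.* See §B.3. ∎

**Remark 3.5 (Finite Model Classes).** With forecaster 3, the regret is $\sqrt K(\log|\mathcal M_0|)^{1/4}$ up to $\mathrm{poly}(d,H,\log K)$ factors, with no dependence on $S$. Theorem 3.2 shows that the exponent $1/4$ cannot be lowered.

**Remark 3.6 (Hidden Rewards).** In the protocol of Zhong and Zhang (2023), one can run Algorithm 1 with $r^{k-1}$ in place of $r^k$, where $r^0=0$. The regret against the episode-wise optimal policies is then at most the bound of Theorem 3.1 plus $2\,\mathbb E\sum_{k,h}\|r_h^k-r_h^{k-1}\|_\infty$.

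**Remark 3.7 (Computation).** Apart from the forecaster, an episode takes $\mathrm{poly}(d,H,\iota)$ runs of dynamic programming and $H$ convex programs in $dS$ variables. Forecaster 1 costs nothing. The size of these computations is polynomial in $S$ even when the regret is logarithmic in $S$.

## 4 Proof of Theorem 3.1

*Proof.* Define the test error
$$\mathrm{err}_h^k=\big\|(\hat{\mathbb P}_h^k-\mathbb P_h)T_h^k(x_h^k,a_h^k)\big\|^2.$$
Let $\mathbb E_k$ denote expectation given everything up to the announcement of $r^k$, and let $\mathcal E_k=\mathbb E_k\sum_h\mathrm{err}_h^k$. The first lemma shows that the algorithm is well defined.

**Lemma 4.1.** In each episode, step 4 is executed at most $N$ times. In particular, $\sum_{j\ge1}w_j/N\le1$.

*Proof.* Each execution at least doubles $\prod_h\det\Sigma_h$. See §A.1. ∎

The second lemma charges the regret of an episode to the test error of that same episode.

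**Lemma 4.2 (Regret to Test Error).** For every $k$,
$$\mathbb E_k\big[V_1^{*,k}(x_1)-V_1^{\pi^k,k}(x_1)\big]\le3\epsilon+\frac1\epsilon\Big(\frac{4d^2H^3}K+49d^3H^6\iota^2\,\mathcal E_k\Big).$$

*Proof.* We find a scale $\beta$, depending on the unknown $\mathcal E_k$, at which $U^\beta$ is optimistic. See §A.2. ∎

The third lemma is the source of the fourth root.

**Lemma 4.3 (Tilting).** For every $h$, we have $\mathbb E\sum_k\mathrm{err}_h^k\le R=13\sqrt{d\iota(\mathcal I+d\iota)}$.

*Proof.* We view (3.1) as follow-the-regularized-leader, with a regularizer supplied by the forecasts. See §A.3. ∎

Sum Lemma 4.2 over $k$ and apply Lemma 4.3 to each $h$. Since $R\ge1$, we obtain
$$\mathbb E[\mathrm{Regret}(K)]\le3K\epsilon+\frac{53d^3H^7\iota^2R}\epsilon\le26\,\iota\sqrt{d^3H^7KR}.$$
Substituting $R$ and using $26\sqrt{13}\le94$ proves the theorem. ∎

## 5 Conclusion

We have determined how the minimax regret of a linear MDP depends on $S$ and $K$ when an adaptive adversary announces arbitrary rewards. The cost of adaptivity is the fourth root of the redundancy of the transition model, and upper confidence bounds cannot achieve it. Our upper and lower bounds differ by factors polynomial in $d$, $H$ and $\log K$, and closing this gap remains open. It would also be useful to know which planning oracles allow a running time sublinear in $S$.

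## A Missing Proofs of the Upper Bound

### A.1 Proof of Lemma 4.1

Consider one execution of step 4, with scale $\beta$ and policy $\pi_j$. Put
$$g=\hat V_1^*(x_1)-\hat V_1^{\pi_j}(x_1),\qquad X=\sum_h\hat{\mathbb E}_{\pi_j}\|\phi(x_h,a_h)\|_{\Sigma_h^{-1}}.$$
Dropping the truncation in (3.2) and unrolling along $\pi_j$ gives $U_1^\beta(x_1)\le\hat V_1^{\pi_j}(x_1)+\beta X$. Since (3.3) fails, the AM–GM inequality yields
$$\beta X>(g+\epsilon)+\frac{dH\beta^2}{4\epsilon}\ge\beta\sqrt{dH/w_j}.$$

By (3.4), $X=\sum_h\operatorname{tr}(\Sigma_h^{-1/2}M_{j,h})$. The Cauchy–Schwarz inequality gives $X^2\le dH\sum_h\|\Sigma_h^{-1/2}M_{j,h}\|^2$. Hence $w_j\sum_h\|\Sigma_h^{-1/2}M_{j,h}\|^2\ge1$.

For positive semidefinite $A$ we have $\det(I+A)\ge1+\operatorname{tr}A$. The update therefore multiplies $\prod_h\det\Sigma_h$ by at least
$$\prod_h\big(1+w_j\|\Sigma_h^{-1/2}M_{j,h}\|^2\big)\ge2.$$

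After $t\ge1$ executions, $\Sigma_h\preceq(1/K+t)I_d$, because $w_j\le1$ and $\|M_{j,h}\|\le1$. Thus $2^t\le(1+tK)^{dH}\le(2tK)^{dH}$. Using $\log_2z\le z$, we get
$$t\le dH\Big(\log_2\frac t{2dH}+\iota\Big)\le\frac t2+dH\iota.$$
So $t\le N$. ∎

### A.2 Proof of Lemma 4.2

Fix the episode and condition on the announcement. Step-1 values are evaluated at $x_1$. Let $e_{j,h}$ be the expectation of $\mathrm{err}_h$ under the true transitions when index $j$ is drawn. The sampling rule in step 5 gives
$$\sum_{j\ge1}w_j\sum_he_{j,h}\le N\mathcal E.\tag{A.1}$$
We decompose
$$V_1^*-V_1^{\pi_j}=\underbrace{V_1^*-\hat V_1^*}_{\rm(i)}+\underbrace{\hat V_1^*-\hat V_1^{\pi_j}}_{\rm(ii)}+\underbrace{\hat V_1^{\pi_j}-V_1^{\pi_j}}_{\rm(iii)}.$$

**Term (ii).** This vanishes for $j=0$. For $j\ge1$ we have $w_j(\hat V_1^*-\hat V_1^{\pi_j})\le\epsilon$. By Lemma 4.1, its expectation is at most $\epsilon$.

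**Term (iii).** Telescoping along the true trajectory gives
$$\hat V_1^{\pi_j}-V_1^{\pi_j}=\sum_h\mathbb E_{\pi_j}\big[(\hat{\mathbb P}_h-\mathbb P_h)\hat V_{h+1}^{\pi_j}(x_h,a_h)\big].$$
By the first block of (3.5) and the Cauchy–Schwarz inequality, its expectation is at most $\sqrt{3H^3\mathcal E}\le\epsilon+H^3\mathcal E/\epsilon$.

**Term (i).** Fix $t\in[H]$ and $\beta\in\mathcal G$, and let $\Delta=(\mu_t-\hat\mu_t)U_{t+1}^\beta$. Since $0\le U^\beta_{t+1}\le H$, we have $\|\Delta\|^2\le4dH^2$. Our first goal is to bound $\|\Delta\|_{\Sigma_t}$ for the final matrix $\Sigma_t$.

For $j\ge1$, let $M_{j,t}^\circ=\mathbb E_{\pi_j}[F_{j,t}(x_t,a_t)]$ be the counterpart of $M_{j,t}$ under the true transitions. We have $\|F_{j,t}^\top\Delta\|=|\phi^\top\Delta|=|(\mathbb P_t-\hat{\mathbb P}_t)U_{t+1}^\beta|$. Jensen's inequality and the second block of (3.5) give
$$\|(M_{j,t}^\circ)^\top\Delta\|^2\le3H^2L\,e_{j,t}.$$

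Next, $M_{j,t}=W_{1,t}(x_1)$ and $M_{j,t}^\circ=\mathbb E_{\pi_j}[W_{t,t}(x_t)]$. Telescoping gives
$$M_{j,t}-M_{j,t}^\circ=\sum_{h<t}\mathbb E_{\pi_j}\big[(\hat{\mathbb P}_h-\mathbb P_h)W_{h+1,t}(x_h,a_h)\big].$$
By the third block of (3.5), $\|M_{j,t}-M_{j,t}^\circ\|^2\le3H^2\sum_{h<t}e_{j,h}$. Combining the two estimates,
$$\|M_{j,t}^\top\Delta\|^2\le6H^2L\,e_{j,t}+24dH^4\sum_{h<t}e_{j,h}\le24dH^4L\sum_he_{j,h}.$$
Now (A.1) and $LN\le2dH\iota^2$ imply
$$\|\Delta\|_{\Sigma_t}^2=\frac{\|\Delta\|^2}K+\sum_{j\ge1}w_j\|M_{j,t}^\top\Delta\|^2\le Z:=\frac{4dH^2}K+48d^2H^5\iota^2\mathcal E.\tag{A.2}$$
The number $Z$ depends on neither $t$ nor $\beta$.

Suppose some $\beta\in\mathcal G$ has $\beta^2\ge Z$, and take the smallest one. Since $Z>1/K$, it satisfies $\beta^2\le4Z$. By (A.2),
$$|(\mathbb P_t-\hat{\mathbb P}_t)U_{t+1}^\beta|\le\beta\|\phi\|_{\Sigma_t^{-1}}$$
at every state, action and step. The bracket in (3.2) is therefore at least $r_h+\mathbb P_hU_{h+1}^\beta$. As $V_h^*\le H$, backward induction gives $U_h^\beta\ge V_h^*$. The stopping rule (3.3) then yields
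$$V_1^*-\hat V_1^*\le\epsilon+dHZ/\epsilon.$$

If no such $\beta$ exists, then $Z>(\max\mathcal G)^2\ge H$. The same inequality holds in this case, because its right side is at least $2\sqrt{dHZ}\ge H$.

Adding the bounds on the three terms proves the lemma. ∎

### A.3 Proof of Lemma 4.3

Fix $h$ and drop it from the notation, writing $\phi_k=\phi_h^k$ and $u_k=u_h^k$. Let $\Phi_0=0$ and
$$\Phi_k(\nu)=\sum_{\tau\le k}\big[\mathrm{KL}(\phi_\tau^\top\nu\,\|\,q^\tau)+\eta\,\phi_\tau^\top\nu u_\tau\big].$$
This function is lower semicontinuous on the compact set $\mathcal M$ and almost surely finite at $\mu$. Its minimum is therefore finite, and it is attained at $\hat\mu^{k+1}$.

Put $D=\hat\mu^{k+1}-\hat\mu^k$ and $A=\sum_{\tau<k}\|\phi_\tau^\top D\|_1^2$. By Lemma C.2 and the optimality of $\hat\mu^k$, for $t\in(0,1)$,
$$\Phi_{k-1}(\hat\mu^k)\le\Phi_{k-1}(\hat\mu^k+tD)\le t\,\Phi_{k-1}(\hat\mu^{k+1})+(1-t)\Phi_{k-1}(\hat\mu^k)-\frac{t(1-t)}2A.$$
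Rearranging and letting $t\to0$ gives $\Phi_{k-1}(\hat\mu^{k+1})\ge\Phi_{k-1}(\hat\mu^k)+A/2$. The new KL term in $\Phi_k$ is nonnegative, so
$$\Phi_k(\hat\mu^{k+1})-\Phi_{k-1}(\hat\mu^k)\ge\eta\,\phi_k^\top\hat\mu^ku_k-b_k,\qquad b_k:=\eta|\phi_k^\top Du_k|-A/2.\tag{A.3}$$

We bound $b_k$ in two ways. First, $\|\phi_k^\top D\|_1\le2$ and $\|u_k\|_\infty\le2$, so $b_k\le4\eta$.

Second, let $\Lambda_k=I_d/K+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$ and $v=Du_k$. Since $\|v\|\le4\sqrt d$, we have $\|v\|_{\Lambda_k}^2\le4A+16d/K$. Hence
$$b_k\le\eta\|\phi_k\|_{\Lambda_k^{-1}}\|v\|_{\Lambda_k}-\frac{\|v\|_{\Lambda_k}^2}8+\frac{2d}K\le2\eta^2\|\phi_k\|_{\Lambda_k^{-1}}^2+\frac{2d}K.$$

As $\eta\ge1$, the two bounds give $b_k\le4\eta^2\min\{1,\|\phi_k\|^2_{\Lambda_k^{-1}}\}+2d/K$. By Lemma C.3 and $2\log(1+K^2)\le3\iota$, we get $\sum_kb_k\le12\eta^2d\iota+2d$.

Now sum (A.3) over $k$ and use $\Phi_K(\hat\mu^{K+1})\le\Phi_K(\mu)$:
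$$\eta\sum_k\phi_k^\top(\hat\mu^k-\mu)u_k\le\sum_k\mathrm{KL}(\phi_k^\top\mu\,\|\,q^k)+12\eta^2d\iota+2d.$$
By (3.6), with the operators evaluated at $(x_h^k,a_h^k)$,
$$\phi_k^\top(\hat\mu^k-\mu)u_k=\big\langle(\hat{\mathbb P}^k-\mathbb P)T^k,\ \hat{\mathbb P}^kT^k-T^k(x_{h+1}^k)\big\rangle.$$
Given everything before $x_{h+1}^k$ is drawn, the mean of this quantity is $\mathrm{err}_h^k$. Taking expectations and using $\mathcal I+2d\le\eta^2d\iota$ gives $\eta\,\mathbb E\sum_k\mathrm{err}_h^k\le13\eta^2d\iota$. ∎

## B Proofs for the Lower Bounds

### B.1 The Construction

Set
$$\rho=\frac14\sqrt{\frac nK},\qquad m=\big\lceil\sqrt{n/J}\,\big\rceil,\qquad\alpha=\frac1{2\sqrt m},\qquad B=\Big\lfloor\frac K{Jm}\Big\rfloor.$$
Since $Jm\le2\sqrt{nJ}\le n\le K$, we have $B\ge1$ and $JmB\ge K/2$.

**Transitions.** We use the states $(i,y)\in[n]\times\{\pm1\}^J$, and any other states are unreachable. For $\chi\in\{\pm1\}^{n\times J}$, let $p_\chi$ be the distribution under which $i$ is uniform and, given $i$, the bits $y_\ell$ are independent with means $\rho\chi_{i\ell}$.

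Action 1 has feature $e_1$, and every other action has feature $e_2$. At step 1, action 1 leads to $p_\chi$. All other transitions are uniform on the states above. This is a linear MDP. We draw $\chi$ uniformly, so it suffices to prove each bound on average over $\chi$.

Each episode $k$ comes with a fresh sample $(i_k,y_k)\sim p_\chi$. This sample is the second state if the learner takes action 1. Otherwise the adversary draws it privately.

**Rewards.** The first $JmB$ episodes form $J$ stages, each consisting of $m$ batches of $B$ episodes. Any remaining episodes keep the last reward. Each batch has a number $s\in\{-1,0,1\}$ and a vector $\xi\in\{\pm1\}^n$.

Fix a batch in stage $\ell$. Let $\mathcal F$ be generated by all indices $i_1,\dots,i_K$, together with the vectors $y_k$ and the pairs $(s,\xi)$ of earlier batches. Put $\bar\chi_i=\mathbb E[\chi_{i\ell}\mid\mathcal F]$. This does not depend on the future indices, so the adversary can compute it.

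The adversary chooses $s$ independently of everything else. It then draws the bits $\xi_i$ independently, with means $\alpha s(\chi_{i\ell}-\bar\chi_i)\in[-1,1]$. Throughout the batch it announces
$$r_1(\cdot,1)=\frac12-\frac\rho{2n}\sum_i\xi_i\bar\chi_i,\qquad r_1(\cdot,a)=\frac12\quad(a\ne1),\qquad r_2\big((i,y),\cdot\big)=\frac{1+\xi_iy_\ell}2,$$
with zero rewards at later steps. Action 1 then has value $1+D$ and every other action has value $1$, where
$$D=\frac\rho{2n}\sum_i\xi_i(\chi_{i\ell}-\bar\chi_i).$$

Let $Y$ collect the vectors $y_k$ of the current batch, and define
$$\tilde\chi_i=\mathbb E[\chi_{i\ell}\mid\mathcal F,Y],\qquad\bar D=\frac{\alpha\rho}{2n}\sum_i(1-\bar\chi_i^2).$$

**Lemma B.1.** The following statements hold in every batch.

(a) The entries of $\chi$ are independent given $\mathcal F$, and also given $(\mathcal F,Y)$.

(b) We have $\mathbb E[\frac1n\sum_i\bar\chi_i^2]\le1/2$, and the bound improves to $1/4$ if all earlier values of $s$ are zero. Moreover, $\sum_i\mathbb E[(\tilde\chi_i-\bar\chi_i)^2\mid\mathcal F]\le4\rho^2B$.

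(c) Given $(\mathcal F,s)$, the vector $\xi$ is uniform, and $D$ has mean $s\bar D$ and variance at most $\rho^2/(4n)$.

*Proof.* Every observed bit contributes a likelihood factor that involves one entry of $\chi$ and otherwise only observed quantities. Since the prior is a product, (a) follows.

For (b), reveal the indices first. Then, batch by batch, reveal $(s,\xi)$ followed by the vectors $y_k$. The posterior mean of each entry of $\chi$ is a martingale starting at zero. If its current value is $\theta$, a likelihood factor $a+b\chi_{i\ell}$ changes it by
$$\frac{b(1-\theta^2)}{a+b\theta}.$$
For a sample with $i_k=i$, we have $a=1$ and $|b|=\rho\le1/4$, so the change is at most $2\rho$ in absolute value. For a bit $\xi_i$ of stage $\ell$, we have $a+b\theta=1$ and $|b|=\alpha|s|$, so the change is at most $\alpha|s|$. No other observation moves this entry.

Martingale increments are orthogonal, and therefore
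$$\mathbb E\Big[\frac1n\sum_i\bar\chi_i^2\Big]\le\frac{4\rho^2K}n+m\alpha^2=\frac14+\frac14.$$
The second term is absent if all earlier values of $s$ vanish. Starting from $\mathcal F$ and revealing only the $B$ vectors in $Y$ gives the last claim of (b).

For (c), the pairs $(\chi_{i\ell},\xi_i)$ are independent across $i$ given $(\mathcal F,s)$, by (a). Each $\xi_i$ has conditional mean zero. Each product $\xi_i(\chi_{i\ell}-\bar\chi_i)$ has conditional mean $\alpha s(1-\bar\chi_i^2)$ and conditional second moment $1-\bar\chi_i^2\le1$. ∎

### B.2 Proof of Theorem 3.2

In every batch, let $s$ be a uniform sign. We first show that the learner cannot identify it within the batch.

Let $P_s$ be the law of $(\xi,Y)$ given $\mathcal F$ and $s$, and let $P_0$ be the law that would result from $s=0$. The marginal of $Y$ is the same under $P_{-1}$, $P_0$ and $P_1$. By Lemma B.1(a), given $Y$ the bits $\xi_i$ are independent under $P_s$, with means $\alpha s(\tilde\chi_i-\bar\chi_i)$. A random sign with mean $t$ has KL divergence at most $t^2$ from a uniform sign. Hence Lemma B.1(b) gives
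$$\mathrm{KL}(P_{\pm1}\,\|\,P_0)\le4\alpha^2\rho^2B\le\frac n{16Jm^2}\le\frac1{16}.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(P_1,P_{-1})\le2/\sqrt{32}<1/2$.

Fix an episode $k$ of the batch, and let $z=2\pi_1^k(1\mid x_1)-1\in[-1,1]$. This is a function of $\mathcal F$, $\xi$, $Y$ and independent randomness. Thus $\mathbb E[sz\mid\mathcal F]\le\mathrm{TV}(P_1,P_{-1})\le1/2$.

The regret of the episode is $(|D|-Dz)/2\ge D(s-z)/2$, and
$$D(s-z)=\bar D(1-sz)+(D-s\bar D)s-(D-s\bar D)z.$$
By Lemma B.1(b), the first term has mean at least $\mathbb E[\bar D]/2\ge\alpha\rho/8$. By Lemma B.1(c), the second has mean zero, and the third has mean at most $\rho/(2\sqrt n)$ in absolute value. The expected regret of the episode is therefore at least
$$\frac\rho{16}\Big(\alpha-\frac4{\sqrt n}\Big).$$

Since $m\le2\sqrt{n/J}$ and $n\ge2^{18}$, we have $\alpha\ge(J/n)^{1/4}/\sqrt8\ge8/\sqrt n$. So each of the first $JmB\ge K/2$ episodes contributes at least $\alpha\rho/32$. The remaining episodes have nonnegative regret. Hence
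$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{K\alpha\rho}{64}\ge\frac{\sqrt K\,(nJ)^{1/4}}{256\sqrt8}\ge10^{-3}\sqrt K\,(nJ)^{1/4}.$$
The number of batches is $Jm\le2\sqrt{nJ}$. ∎

### B.3 Proof of Theorem 3.4

Use the construction with $J=1$ and $n=\min\{K,\lfloor S/2\rfloor\}$, but take $\alpha=1/2$ and make each episode its own batch. The *null adversary* always takes $s=0$. *Adversary $k$* takes $s=1$ in episode $k$ and $s=0$ elsewhere.

For both adversaries, all values of $s$ before episode $k$ are zero. The proof of Lemma B.1 therefore applies to episode $k$, with the bound $1/4$ in part (b). By Markov's inequality, $\bar D\ge\rho/8$ with probability at least $1/2$. By Chebyshev's inequality,
$$\Pr\big(|D-s\bar D|>\rho/32\big)\le256/n<0.001.$$

The optimal value is $1+\max\{D,0\}$. Under adversary $k$, the validity of $\bar V^k$ thus implies
$$\Pr\big(\bar V^k\ge1+3\rho/32\big)\ge0.5-0.001-0.1=0.399.$$

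By Lemma B.1(c), everything the learner has seen when it outputs $\bar V^k$ has the same law under the two adversaries. The last display therefore also holds under the null adversary. Under that adversary, the optimal value is at most $1+\rho/32$ with probability at least $0.999$. Hence
$$\Pr\big(\bar V^k-V_1^{*,k}(x_1)\ge\rho/16\big)\ge1/3\qquad\text{for every }k.$$
The expected total overshoot is at least $K\rho/48=\sqrt{nK}/192$. Since $n\ge\min\{S,K\}/3$, the theorem follows. ∎

## C Auxiliary Lemmas

**Lemma C.1.** The three forecasters of §2 have the stated redundancies, where the Bayes mixtures use uniform priors.

*Proof.* Every distribution on $\mathcal S$ has KL divergence at most $\log S$ from the uniform one, which gives the first bound.

For the mixtures, fix $h$ and let $\mathcal L(\nu)=\prod_k(\phi_h^k)^\top\nu(x_{h+1}^k)$. The posterior predictive distributions under a prior $\varpi$ satisfy $\prod_kq_h^k(x_{h+1}^k)=\int\mathcal L\,d\varpi$. Their expected cumulative KL error is therefore $\mathbb E\log\big(\mathcal L(\mu_h)/\int\mathcal L\,d\varpi\big)$. For a finite class, the ratio is at most $|\mathcal M_0|$.

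For $\mathcal M$, we use the shrinking argument of Blum and Kalai (1999). Let $\varpi$ be uniform on $\mathcal M$ within its affine hull, and let $t=1/(K+1)$. The set $(1-t)\mu_h+t\mathcal M$ has prior mass at least $t^{dS}$. On this set, $\mathcal L\ge(1-t)^K\mathcal L(\mu_h)\ge\mathcal L(\mu_h)/e$. So the ratio is at most $e(K+1)^{dS}$. ∎

**Lemma C.2.** Let $p,p',q$ be distributions, let $t\in(0,1)$, and put $\bar p=tp+(1-t)p'$. Then
$$\mathrm{KL}(\bar p\,\|\,q)\le t\,\mathrm{KL}(p\,\|\,q)+(1-t)\,\mathrm{KL}(p'\,\|\,q)-\frac{t(1-t)}2\|p-p'\|_1^2.$$

*Proof.* We may assume that the right side is finite. The first two terms on the right exceed the left side by exactly $t\,\mathrm{KL}(p\,\|\,\bar p)+(1-t)\,\mathrm{KL}(p'\,\|\,\bar p)$. Apply Pinsker's inequality to both of these divergences. ∎

**Lemma C.3 (Elliptical Potential Lemma).** Let $\phi_1,\dots,\phi_K\in\mathbb R^d$ have norm at most 1. For $\lambda>0$, let $\Lambda_k=\lambda I_d+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. Then
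$$\sum_{k=1}^K\min\big\{1,\|\phi_k\|_{\Lambda_k^{-1}}^2\big\}\le2d\log(1+K/\lambda).$$

*Proof.* This follows from Lemma 11 of Abbasi-Yadkori et al. (2011). ∎
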